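\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\def\RR{{\mathbb{R}}}
\def\eps{\varepsilon}
\newcommand{\II}[2]{[\![#1,#2]\!]}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent\textbf{Proof}: }{\hfill$\square$\par\medskip}

\title{Exact k-medoids and p-median clustering\\ for any fixed number of 2d Pareto fronts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-dominated sorting splits a set of $N$ points of the plane into $L$ successive Pareto fronts. For $L=1$, Dupin, Nielsen and Talbi solved k-medoids and p-median clustering in polynomial time. This paper proves that these problems are polynomial for every fixed $L$: an optimal partition into $K$ clusters is computed by dynamic programming in $O(KL(1+N/L)^{2L})$ time. Clusters are no longer intervals, and the algorithm relies instead on an elimination order that exists in every planar Voronoi diagram. Two results show that this tractable case is essentially maximal. First, the problems are W[1]-hard in $L$, and an exponent $o(L)$ would give an exponent $o(k)$ for $k$-Clique. Second, bounding $L$ amounts to forbidding a monotone permutation pattern, and the problems remain NP-hard when any non-monotone pattern is forbidden instead. As a by-product, k-means is NP-hard for two fronts.
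\end{abstract}

\section{Introduction}

Multi-Objective Optimization (MOO) algorithms often have to summarize $N$ solutions by $K$ representative ones. The k-medoids and p-median problems are natural models for this task, since they choose the representatives among the actual solutions. Planar p-median is NP-hard \cite{MS}. However, Dupin, Nielsen and Talbi \cite{DNT} proved that both problems are polynomial for a two-dimensional (2d) Pareto front (PF), that is, when no point dominates another.

The sets handled in MOO are often close to a PF without being one. An evolutionary algorithm such as NSGA-II \cite{Deb} keeps dominated solutions, and ranks its population into a first front, a second front, and so on. Merging the outputs of $L$ runs, or the PFs of $L$ scenarios, gives a set with at most $L$ fronts. In fact every planar set has some number $L$ of fronts, so this parameter leads from the case solved in \cite{DNT} to the general problem. The question is where tractability stops along the way.

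The method of \cite{DNT} does not reach $L=2$. It rests on the fact that clusters are intervals of the front. When one medoid dominates another, their bisector has a negative slope, and a PF can cross it arbitrarily many times. A cluster can then meet a front in many separate pieces.

This paper answers the question, for all powers $\alpha>0$ of the distance.
\begin{itemize}
\item The problem is solved by a Dynamic Programming (DP) algorithm in $O(KL(1+N/L)^{2L})$ time, also with weights, opening costs and penalties (Theorem~\ref{thmDP}). The main ingredient is a property of arbitrary planar Voronoi diagrams (Proposition~\ref{elim}). It implies that all fronts can be scanned together while remembering only one medoid per front.
\item The problem is W[1]-hard in $L$, and the exponent must be linear in $L$ unless $k$-Clique has an algorithm with exponent $o(k)$ (Theorem~\ref{thmW}).
\item For point sets avoiding a permutation pattern, the problem is polynomial if the pattern is monotone, and NP-hard otherwise (Theorem~\ref{thmDicho}). The result of \cite{DNT} is the case of the pattern $12$.
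\end{itemize}
The last construction also shows that centers must be discrete for the first result to hold: k-means is NP-hard for $L=2$ (Theorem~\ref{thmMeans}).

Section 2 fixes the notation and section 3 reviews related work. Section 4 proves the elimination property, from which section 5 derives the algorithm. Section 6 gives the lower bound in $L$, section 7 classifies the forbidden patterns, and section 8 concludes.

\section{Problem statement and notation}

Let $E$ be a set of $N$ points of $\RR^2$, and let $\II{a}{b}$ be the set of integers from $a$ to $b$. For $y=(y^1,y^2)$ and $z=(z^1,z^2)$, we write $d(y,z)=\|y-z\|$ for the Euclidean distance, $D(y,z)=d(y,z)^2$, and
\begin{eqnarray*}
y\leqslant z &\Longleftrightarrow& y^1\leqslant z^1 \mbox{ and } y^2\leqslant z^2,\\
y\ll z &\Longleftrightarrow& y^1< z^1 \mbox{ and } y^2< z^2,\\
y\preccurlyeq z &\Longleftrightarrow& y^1\leqslant z^1 \mbox{ and } y^2\geqslant z^2.
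\end{eqnarray*}
We write $y\prec z$ if $y\preccurlyeq z$ and $y\neq z$. The relation $\preccurlyeq$ is a partial order, and two points are incomparable for it exactly when $y\ll z$ or $z\ll y$.

A point $y$ \emph{dominates} $z$ if $y\leqslant z$ and $y\neq z$. A PF is a set in which no point dominates another. It is totally ordered by $\preccurlyeq$.

\begin{definition}[Fronts]
The first front $E_1$ is the set of non-dominated points of $E$. The front $E_a$ is the first front of $E\setminus(E_1\cup\dots\cup E_{a-1})$. We denote by $L$ the number of non-empty fronts, and by $x_{a,1}\prec\dots\prec x_{a,n_a}$ the points of $E_a$.
\end{definition}

The fronts can be computed in $O(N^2)$ time \cite{Deb}. The number $L$ is the largest length of a sequence in which each point dominates the next. It is therefore also the least number of PFs that cover $E$.

\begin{definition}[$K$-$\alpha$-Med]
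Given $\alpha>0$ and $K\in\II{1}{N}$, the problem $K$-$\alpha$-Med asks for a partition of $E$ into $K$ clusters $P$ that minimizes the sum of the costs $f_\alpha(P)=\min_{y\in P}\sum_{x\in P}d(x,y)^\alpha$.
\end{definition}

This is the problem of \cite{DNT} without the hypothesis $L=1$. It is k-medoids for $\alpha=2$ and p-median for $\alpha=1$. In k-means, $\alpha=2$ and $y$ ranges over $\RR^2$.

Assigning each point to a nearest medoid shows that $K$-$\alpha$-Med is the case $o=0$, $g_x(r)=r^\alpha$ of
\begin{equation}\label{general}
\min_{S\subseteq E,\ 1\leqslant|S|\leqslant K}\ \ \sum_{s\in S}o(s)+\sum_{x\in E}g_x\big(d(x,S)\big),
\end{equation}
where $o(s)\in[0,+\infty]$ and each $g_x$ is non-decreasing. The elements of $S$ are called \emph{sites}. Problem (\ref{general}) covers weights, penalties, and distinct sets of clients and candidate facilities.

As in \cite{DNT,Bane}, additions, comparisons and evaluations of $g_x(d(x,s))$ take unit time. For k-medoids with rational data, our algorithm is also polynomial in the bit model for fixed $L$. Hardness results concern decision versions with rational data and a fixed rational $\alpha$.

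\section{State-of-the-art}

\subsection{The p-median problem on the line and in the plane}

The p-median problem is polynomial on a line \cite{HT}, and for planar clients whose facilities must lie on one line \cite{WZ}. In the plane, p-median and k-means are NP-hard \cite{MS,MNV}, but have near-linear time approximation schemes \cite{CFS}.

With discrete centers, the planar problem is solved exactly in $N^{O(\sqrt K)}$ time by Cohen-Addad, de Mesmay, Rotenberg and Roytman \cite{Bane}, using the Voronoi separators of Marx and Pilipczuk \cite{MP}. A matching conditional lower bound is given in \cite{Bane} for the version with penalties. We share with these works the idea of decomposing the Voronoi diagram of an unknown optimal solution. Their bound is not polynomial for large $K$, whatever the value of $L$. For planar k-means, Bai, Fomin and Xu \cite{BFX} recently obtained the bound $N^{O(K/(\log K)^{2/3})}$.

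\subsection{Selecting points in one Pareto front}

For $L=1$, $K$-$\alpha$-Med is solved in $O(N^3)$ time in \cite{DNT}. Polynomial algorithms for a 2d PF also exist for p-center problems \cite{DNTcenter,Cabello} and for some diversity measures \cite{Emmerich}. The algorithm of \cite{DNTmeans} for k-means is exact under an interval property conjectured there. All these algorithms follow the total order of a single front. We know of no earlier polynomial algorithm for $K$-$\alpha$-Med with $L=2$.

\subsection{Layers and forbidden patterns}

Bounding a number of layers is a classical route to tractability. Examples are $k$-outerplanar graphs \cite{Baker} and the traveling salesman problem on a fixed number of parallel lines \cite{Rote}. A line meets a Voronoi cell in an interval, whereas a front need not.

Berendsohn, Kozma and Opler \cite{BKO} studied optimization problems whose input avoids a permutation pattern. They bound optimal values, such as the length of a shortest tour, and find that avoiding any fixed pattern helps. Theorem~\ref{thmDicho} shows a different behavior for the complexity of exact clustering, where only monotone patterns help.

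\section{Intermediate results}

\subsection{Precedence between Voronoi cells}

In this section, $R$ is an arbitrary finite non-empty subset of $\RR^2$. The open Voronoi cell of $s\in R$ is
$$V_R(s)=\{z\in\RR^2 \mid D(z,s)<D(z,t)\mbox{ for all }t\in R\setminus\{s\}\}.$$

\begin{definition}
For $s,t\in R$, we write $t\to s$ \emph{in $R$} if there are $p\in V_R(t)$ and $q\in V_R(s)$ with $p\preccurlyeq q$. A site is \emph{initial} in $R$ if it is a minimal element of $R$ for $\preccurlyeq$.
\end{definition}

Thus $t\to s$ means that a front may visit the cell of $t$ before the cell of $s$. Deleting other sites enlarges both cells, so it preserves the relation $t\to s$.

\begin{lemma}\label{monge}
If $s\preccurlyeq t$ and $p\preccurlyeq q$, then $D(q,t)-D(q,s)\leqslant D(p,t)-D(p,s)$. In particular, $s\prec t$ excludes $t\to s$.
\end{lemma}
\begin{proof}
The right side minus the left side is $2\langle q-p,t-s\rangle\geqslant0$. If $s\neq t$, $p\in V_R(t)$ and $q\in V_R(s)$, the left side is positive and the right side is negative, which is impossible.
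\end{proof}

When $R$ is a PF, Lemma~\ref{monge} gives the interval property of \cite{DNT}. It says nothing about two sites with $s\ll t$, for which $s\to t$ and $t\to s$ may both hold.

\subsection{Ladders}

We first treat a special configuration, to which the general case will be reduced.

\begin{definition}[Ladder]
A \emph{ladder} is a set $R=\{m_1,t_1,\dots,m_r,t_r\}$ with $m_k\prec t_k$ for all $k$, such that the boxes $B_k=[m_k^1,t_k^1]\times[t_k^2,m_k^2]$ satisfy $y\ll z$ whenever $y\in B_i$, $z\in B_j$ and $i<j$. We write $i\Rightarrow j$ if $t_i\to m_j$ in $R$.
\end{definition}

\begin{lemma}\label{twocycle}
In a ladder, $i\Rightarrow j$ and $j\Rightarrow i$ cannot both hold.
\end{lemma}
\begin{proof}
For $i=j$, this is Lemma~\ref{monge}. Suppose that both relations hold with $i<j$.

Take $p\in V_R(t_j)$ and $q\in V_R(m_i)$ with $p\preccurlyeq q$. Some point $z$ of the segment $[p,q]$ satisfies $D(z,m_i)=D(z,t_j)$. Call this value $\rho$. As $p\preccurlyeq z\preccurlyeq q$, Lemma~\ref{monge} gives
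\begin{eqnarray*}
D(z,t_j)-D(z,m_j)&\leqslant& D(p,t_j)-D(p,m_j)\ <\ 0,\\
D(z,t_i)-D(z,m_i)&\geqslant& D(q,t_i)-D(q,m_i)\ >\ 0.
\end{eqnarray*}
Hence $D(z,m_j)>\rho$ and $D(z,t_i)>\rho$. Exchanging $i$ and $j$, we get $z'$ and $\rho'$ with $D(z',m_j)=D(z',t_i)=\rho'$, $D(z',m_i)>\rho'$ and $D(z',t_j)>\rho'$.

The function $h(s)=(D(z,s)-\rho)-(D(z',s)-\rho')$ is affine. It is negative at $m_i$ and $t_j$, and positive at $t_i$ and $m_j$. Let $(a,b)$ be its gradient.
\begin{itemize}
\item If $a,b\geqslant0$, then $t_i\ll t_j$ gives $h(t_i)\leqslant h(t_j)$.
\item If $a,b\leqslant0$, then $m_i\ll m_j$ gives $h(m_j)\leqslant h(m_i)$.
\item If $a\geqslant0\geqslant b$, then $m_j\prec t_j$ gives $h(m_j)\leqslant h(t_j)$.
\item If $a\leqslant0\leqslant b$, then $m_i\prec t_i$ gives $h(t_i)\leqslant h(m_i)$.
\end{itemize}
Each case contradicts the signs of $h$.
\end{proof}

\begin{lemma}\label{between}
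In a ladder, if $i\Rightarrow j$ and $k$ is strictly between $i$ and $j$, then $i\Rightarrow k$ or $k\Rightarrow j$.
\end{lemma}
\begin{proof}
Take $p\in V_R(t_i)$ and $q\in V_R(m_j)$ with $p\preccurlyeq q$, and write $m=m_k$, $t=t_k$. Let $\delta_-(z)$ and $\delta_+(z)$ be the least squared distances from $z$ to a site of index $<k$ and of index $>k$, respectively. The function $\delta_--\delta_+$ has opposite signs at $p$ and $q$. So there is $z\in[p,q]$ at which $\delta_-$ and $\delta_+$ have a common value $\rho$, and $p\preccurlyeq z\preccurlyeq q$.

If $z\preccurlyeq m$, then $p\preccurlyeq m\in V_R(m)$, so $i\Rightarrow k$. If $t\preccurlyeq z$, then $t\preccurlyeq q$, so $k\Rightarrow j$. Suppose now that neither holds. We claim that
\begin{equation}\label{closer}
\min\big(D(z,m),D(z,t)\big)<\rho .
\end{equation}

Let $c_-=(m^1,t^2)$ and $c_+=(t^1,m^2)$ be the other two corners of $B_k$. Every site $u$ of index $<k$ satisfies $u\ll c_-$, so $c_-\leqslant z$ implies $D(z,c_-)<\rho$. Likewise, $z\leqslant c_+$ implies $D(z,c_+)<\rho$. The following cases cover all positions of $z$.
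\begin{itemize}
\item If $z^1<m^1$, then $z^2<m^2$ because $z\not\preccurlyeq m$. So $z\leqslant m\leqslant c_+$ and $D(z,m)\leqslant D(z,c_+)<\rho$.
\item If $z^2>m^2$, then $z^1>m^1$ for the same reason. So $c_-\leqslant m\leqslant z$ and $D(z,m)\leqslant D(z,c_-)<\rho$.
\item If $z^1>t^1$, then $z^2>t^2$ because $t\not\preccurlyeq z$. So $c_-\leqslant t\leqslant z$ and $D(z,t)\leqslant D(z,c_-)<\rho$.
\item If $z^2<t^2$, then $z^1<t^1$ for the same reason. So $z\leqslant t\leqslant c_+$ and $D(z,t)\leqslant D(z,c_+)<\rho$.
\item If $z\in B_k$, then $c_-\leqslant z\leqslant c_+$ and $D(z,m)+D(z,t)=D(z,c_-)+D(z,c_+)<2\rho$.
\end{itemize}
This proves (\ref{closer}), so the sites nearest to $z$ belong to $\{m,t\}$. If $z\in V_R(m)$, then $i\Rightarrow k$. If $z\in V_R(t)$, then $k\Rightarrow j$. In case of a tie, translate $p$ and $z$ by the same small positive multiple of $m-t$. Then $p$ stays in $V_R(t_i)$ and $z$ enters $V_R(m)$, so $i\Rightarrow k$.
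\end{proof}

\begin{lemma}\label{acyclic}
In a ladder, the relation $\Rightarrow$ has no directed cycle.
\end{lemma}
\begin{proof}
Take a shortest cycle. By Lemma~\ref{twocycle}, it has length at least $3$. Let $j$ be its largest index and let $i\Rightarrow j\Rightarrow i'$ be its arcs at $j$, so that $i\neq i'$.

If $i<i'<j$, Lemma~\ref{between} applied to $i\Rightarrow j$ gives $i\Rightarrow i'$ or $i'\Rightarrow j$. If $i'<i<j$, the same lemma applied to $j\Rightarrow i'$ gives $j\Rightarrow i$ or $i\Rightarrow i'$. Lemma~\ref{twocycle} excludes $i'\Rightarrow j$ and $j\Rightarrow i$. So $i\Rightarrow i'$, which shortens the cycle.
\end{proof}

\subsection{The elimination property}

\begin{prop}[Elimination]\label{elim}
Every finite non-empty set $R\subset\RR^2$ has an initial site $s$ such that all sites $t$ with $t\to s$ are initial.
\end{prop}
\begin{proof}
Define a digraph on the initial sites, with an arc from $m$ to $m'$ if some $t\in R$ satisfies $m\prec t$ and $t\to m'$. We call $t$ a witness of the arc. By Lemma~\ref{monge}, there is no loop.

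Suppose that the statement fails. For each initial $m'$, there is then a non-initial $t$ with $t\to m'$, and there is an initial $m\prec t$. So every vertex has an incoming arc, and the digraph has a cycle. Take a shortest one, $m_1,\dots,m_r$, with indices modulo $r$ and witnesses $t_k$ such that $m_k\prec t_k$ and $t_k\to m_{k+1}$.

Let $j\neq k$. If $m_j\prec t_k$, there is an arc from $m_j$ to $m_{k+1}$, and hence a shorter cycle that omits $m_k$. If $t_k\preccurlyeq m_j$, then $m_k\prec m_j$, although $m_j$ is initial. So $t_k$ and $m_j$ are incomparable for $\preccurlyeq$.

The sites $m_j$ and $m_k$ are also incomparable, say $m_k\ll m_j$. Since $t_k^2\leqslant m_k^2<m_j^2$, incomparability forces $t_k\ll m_j$. Since $t_j^1\geqslant m_j^1>m_k^1$, it also forces $m_k\ll t_j$. Therefore $t_k^1<m_j^1$ and $m_k^2<t_j^2$. This says that $y\ll z$ for all $y$ in the box of $(m_k,t_k)$ and all $z$ in the box of $(m_j,t_j)$.

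After renumbering, the pairs $(m_k,t_k)$ thus form a ladder. The relations given by the witnesses persist when all other sites are deleted. They form a cycle of $\Rightarrow$, contrary to Lemma~\ref{acyclic}.
\end{proof}

\section{Dynamic Programming algorithm and complexity results}

\subsection{Sweeps}

Let $\mathcal{Z}=\prod_{a=1}^L\II{0}{n_a}$, and let $e_1,\dots,e_L$ be the unit vectors. A \emph{state} is a pair $(i,j)\in\mathcal{Z}^2$. It records that the first $i_a$ points of $E_a$ have been served, and that $x_{a,j_a}$ is the last site opened in $E_a$, with $j_a=0$ if there is none. These at most $L$ sites are called \emph{current}. Put
$$\gamma(x,j)=\min_{b\,:\,j_b>0}g_x\big(d(x,x_{b,j_b})\big),$$
where an empty minimum is $+\infty$. There are two kinds of moves.
\begin{itemize}
\item \emph{Serve}: if $i_a<n_a$, go from $(i,j)$ to $(i+e_a,j)$ and pay $\gamma(x_{a,i_a+1},j)$.
\item \emph{Open}: if $1\leqslant h\leqslant n_b-j_b$, go from $(i,j)$ to $(i,j+he_b)$ and pay $o(x_{b,j_b+h})$.
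\end{itemize}
A \emph{sweep} is a sequence of moves from $(0,0)$ to a state with $i=(n_1,\dots,n_L)$.

\begin{prop}[Optimality of sweeps]\label{sweep}
For every non-empty $S\subseteq E$, some sweep opens exactly the sites of $S$ and serves each $x\in E$ while a site of $S$ nearest to $x$ is current. Consequently, the optimum of (\ref{general}) is the least cost of a sweep with at most $K$ openings.
\end{prop}
\begin{proof}
To break ties, choose a small vector $\eta$ such that no point $x+\eta$, $x\in E$, lies on a bisector of two sites. Then $x+\eta\in V_S(\sigma(x))$ for some site $\sigma(x)$. If $\eta$ is small enough, $\sigma(x)$ is a site nearest to $x$.

Let $R_1=S$. For $k=1,\dots,|S|$, let $s_k$ be given by Proposition~\ref{elim} for $R_k$, and let $R_{k+1}=R_k\setminus\{s_k\}$. The sweep starts by opening the first site of $S$ in each front that meets $S$. It then runs $|S|$ phases. Phase $k$ has two steps.
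\begin{enumerate}
\item In each front, serve the unserved points up to the last point $x'$ with $\sigma(x')=s_k$, if there is such a point.
\item Open the site of $S$ that follows $s_k$ in its front, if there is one.
\end{enumerate}
Since $s_k$ is initial in $R_k$, it is the first site of $R_k$ in its front. By induction, during step 1 of phase $k$, the first site of $R_k$ in each front that meets $R_k$ is current. In particular, all initial sites of $R_k$ are current.

All points with $\sigma(x)=s_k$ are served by the end of phase $k$. So every point is eventually served, and a point $x$ served in phase $k$ has $\sigma(x)\in R_k$. For such a point, $x\preccurlyeq x'$ for some $x'$ with $\sigma(x')=s_k$. Then
$$x+\eta\in V_{R_k}(\sigma(x)),\qquad x'+\eta\in V_{R_k}(s_k),\qquad x+\eta\preccurlyeq x'+\eta .$$
Thus $\sigma(x)\to s_k$ in $R_k$. By the choice of $s_k$, the site $\sigma(x)$ is initial in $R_k$, so it is current. The cost of this sweep is therefore the value of $S$ in (\ref{general}).

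Conversely, a sweep that opens a set $S$ serves each point once, using a site of $S$. Its cost is at least the value of $S$.
\end{proof}

\subsection{Bellman equations}

\begin{prop}[Bellman equations]\label{bellman}
Let $M_k(i,j)$ be the least cost of reaching $(i,j)$ from $(0,0)$ with exactly $k$ openings. Then $M_0(0,0)=0$, and the other entries of $M_0$ are $+\infty$. For $k\geqslant1$,
\begin{equation}\label{eqM}
M_k(i,j)=\min\Big(\min_{a:\,i_a>0}\big[M_k(i-e_a,j)+\gamma(x_{a,i_a},j)\big],\ \min_{b:\,j_b>0}\big[U_k^b(i,j)+o(x_{b,j_b})\big]\Big),
\end{equation}
where $U_k^b(i,j)=+\infty$ if $j_b=0$, and otherwise
\begin{equation}\label{eqU}
U_k^b(i,j)=\min\big(M_{k-1}(i,j-e_b),\ U_k^b(i,j-e_b)\big).
\end{equation}
\end{prop}
\begin{proof}
By induction on $j_b$, $U_k^b(i,j)$ is the minimum of $M_{k-1}(i,j-he_b)$ over $h\in\II{1}{j_b}$. Equation (\ref{eqM}) then lists the possible last moves.
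\end{proof}

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: DP algorithm for $L$ fronts}\\
\hline
\textbf{Input:} a set $E\subset\RR^2$, an integer $K$, the costs $o$ and $g_x$\\
compute and sort the fronts, tabulate $\gamma$, initialize $M_0$\\
\textbf{for} $k=1$ to $K$\\
\quad set all entries of $M_k$ to $+\infty$\\
\quad \textbf{for} $b=1$ to $L$\\
\qquad compute $U_k^b$ by (\ref{eqU}) and update $M_k$ with the opening terms of (\ref{eqM})\\
\quad \textbf{for} $(i,j)\in\mathcal{Z}^2$ in lexicographic order\\
\qquad update $M_k(i,j)$ with the serving terms of (\ref{eqM})\\
find $k$ and $j$ minimizing $M_k((n_1,\dots,n_L),j)$ and backtrack to a sweep\\
\textbf{return} the opened sites, with each point assigned to a nearest one\\
\hline
\end{tabular}
\end{center}

\subsection{Complexity results}

\begin{theorem}\label{thmDP}
Let $E$ be a set of $N$ points of $\RR^2$ with $L$ fronts, and let $Z=\prod_{a}(n_a+1)\leqslant(1+N/L)^L$. Algorithm 1 solves (\ref{general}) in $O(KLZ^2)$ time and $O(KZ^2)$ space. In particular, for every $\alpha>0$, $K$-$\alpha$-Med is solvable in
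$$O\big(KL\,(1+N/L)^{2L}\big)$$
time, which is polynomial for every fixed $L$.
\end{theorem}
\begin{proof}
Correctness follows from Propositions~\ref{sweep} and~\ref{bellman}. The bound on $Z$ is the inequality of arithmetic and geometric means, and we also have $Z>N$. The fronts take $O(N^2)$ time, and the table $\gamma$ takes $O(LNZ)$ time and $O(NZ)$ space. Each value of $k$ takes $O(LZ^2)$ time, and only one table $U_k^b$ is stored at a time. Backtracking follows at most $N+K$ moves and examines $O(N)$ predecessors for each.
\end{proof}

\noindent\textbf{Remark}: Proposition~\ref{sweep} preserves the distance of every single point to $S$. Replacing sums by maxima, with $o=0$ and $g_x(r)=r$, therefore solves the discrete p-center problem within the same bounds. A budget of outliers is handled by adding a counter to the states, together with a move that skips a point.

\section{The dependence on the number of fronts}

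This section shows that the exponent of Theorem~\ref{thmDP} has the right order. As in \cite{BFX}, we state the bound relative to $k$-Clique, so it does not depend on the Exponential Time Hypothesis. Grid layouts and the use of multiplicities as weights are standard in such reductions, see \cite{Bane}.

\subsection{Conventions for the reductions}\label{conv}

In sections 6 and 7, $\nu$ is the size of the instance we reduce from, and $\eps=(2\nu)^{-c}$ for a large integer $c$ that depends only on $\alpha$. The notation $O^*(\cdot)$ hides factors bounded by a polynomial in $\nu$ that does not depend on $c$. Thus a quantity $O^*(\eps)$ is smaller than any prescribed inverse polynomial when $c$ is large enough.

Each reduction builds a \emph{multiset} of rational points, whose size $N$ and diameter $\Delta$ are polynomial in $\nu$. The optimal values of positive and negative instances are separated by a gap which is at least inverse polynomial. The position of the gap is given by an explicit sum of rational powers, so a rational threshold inside it can be computed in polynomial time.

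Moving every element by at most $\eta\leqslant1$ changes the cost of any partition by $O(N(\Delta+2)^\alpha\eta^{\min(\alpha,1)})$. This also holds for k-means with $\alpha=2$, because a cluster $P$ then costs $\frac1{2|P|}\sum_{x,y\in P}D(x,y)$. With a suitable inverse polynomial $\eta$, we may therefore separate the copies of a point, in any directions we like, and keep the gap. The final instances are ordinary unweighted sets.

\subsection{Rings}

The next lemma provides a gadget that attracts a medoid with a quadratic cost, for any $\alpha$.

\begin{lemma}\label{ring}
There is a finite set $A$ of rational points on the unit circle such that $\Phi(z)=\sum_{e\in A}\|z-e\|^\alpha$ satisfies $\Phi(e)>|A|$ for all $e\in A$, and, near the origin,
$$\Phi(z)=|A|+\lambda\|z\|^2+O(\|z\|^3)\qquad\mbox{with }\lambda=\alpha^2|A|/4 .$$
\end{lemma}
\begin{proof}
The mean of $\log|1-\zeta|$ over the complex unit circle is $0$. By the strict Jensen inequality, the mean of $|1-\zeta|^\alpha$ exceeds $1$. So the first property holds for a regular $4q$-gon with $q$ large. It survives a small perturbation to rational points of the circle, which we choose invariant under the quarter turn. By this invariance, $\nabla\Phi(0)=0$ and the Hessian at $0$ is a multiple of the identity. Its trace is $\alpha^2|A|$, since the Laplacian of $\|z\|^\alpha$ is $\alpha^2\|z\|^{\alpha-2}$.
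\end{proof}

\subsection{Reduction from $k$-Clique}

Let $G$ be a simple graph on $\II{1}{n}$, with $2\leqslant k\leqslant n$. Fix an integer $\Lambda$ with $\Lambda/2-2\geqslant\max(3,5^{1/\alpha})$. Put
$$T=2n,\qquad w=\eps^{-2},\qquad u=\alpha\Lambda^{\alpha-1}\eps w,$$
and let $W$ be an integer within $1$ of $u/(2\lambda\eps^2)$. Thus $u=\Theta(\eps^{-1})$ and $W=\Theta(\eps^{-3})$.

Take a square grid of \emph{nodes} with spacing $2\Lambda$. It has $k$ rows, numbered upwards, and one column for each triple $(r,r',v)$ with $1\leqslant r<r'\leqslant k$ and $v\in\II{1}{n}$. Let $K$ be the number of nodes. The multiset has the following elements.
\begin{itemize}
\item \emph{Selectors.} At each node $p$, put one point $p+\eps(2x,y)$ for each $(x,y)\in\II{1}{n}\times\{-1,1\}$, with two exceptions in column $(r,r',v)$. In row $r$, omit $(v,1)$. In row $r'$, omit $(x,-1)$ whenever $x$ is not a neighbor of $v$.
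\item \emph{Vertical links.} Put $w$ points at the midpoint of any two vertically adjacent nodes.
\item \emph{Horizontal links.} For any two nodes $p$ and $p'=p+(2\Lambda,0)$, put $w$ points at $p+(\Lambda+\eps\theta,0)$ for each $\theta\in\II{-T}{T}$.
\item \emph{Rings.} For the same pairs $p,p'$, put $W$ points at each element of $p-(\eps(T+\frac12),0)+A$ and of $p'+(\eps(T+\frac12),0)+A$.
\end{itemize}
A set of sites is \emph{regular} if it consists of one selector per node.

\begin{lemma}\label{regular}
Every optimal set of at most $K$ sites is regular.
\end{lemma}
\begin{proof}
A node $p$ has $\mu_p\in\{1,2\}$ rings. The elements outside the rings cost $O^*(w)=O^*(\eps W)$ in any solution. So a regular set costs at most $\sum_p\mu_pW|A|+O^*(\eps W)$.

Call \emph{zone} of $p$ the open disk of radius $\Lambda/2$ around $p$. The elements it contains are the selectors and ring points of $p$, and their mutual distances are less than $3$. Every site outside the zone is at distance at least $\Lambda/2-2$ from these ring points. Up to an error $O^*(\eps W)$, we get the following lower bounds on the cost of the rings of $p$.
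\begin{itemize}
\item With no site in the zone, they cost at least $5\mu_pW|A|$.
\item With exactly one site, which is a selector, they cost at least $\mu_pW|A|$.
\item With exactly one site, which is a ring point, they cost at least $\mu_pW\min_{e\in A}\Phi(e)$.
\end{itemize}
Compared with $\mu_pW|A|$, an empty zone loses at least $4W|A|$, and a zone with several sites saves at most $2W|A|$. There are at least as many zones of the first kind as of the second. So a solution with an empty zone is worse than a regular one. Otherwise each zone has exactly one site, and choosing a ring point loses $\Omega(W)$ by Lemma~\ref{ring}.
\end{proof}

\begin{lemma}\label{energy}
Let a regular set choose $(x_p,y_p)$ at each node $p$. Let $b$ be the number of vertical links with $y=-1$ at the lower node and $y=1$ at the upper node. The cost of this set is
$$B+u\Big(2b+\sum_{\mathrm{horizontal\ links}\ pp'}(x_p-x_{p'})^2\Big)+O^*(1),$$
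where $B$ is an explicit number independent of the choices.
\end{lemma}
\begin{proof}
The selectors cost $O^*(1)$. Each ring is served by the site of its node, and each link point by the site of one of its two nodes. In what follows, we omit explicit terms that do not depend on the choices, and errors $O^*(w\eps^2+W\eps^3)=O^*(1)$.

Consider a vertical link with values $y$ below and $y'$ above. Its distances to the two sites are $\Lambda-\eps y$ and $\Lambda+\eps y'$, up to $O^*(\eps^2)$. It contributes $u\min(-y,y')$. This is $u$ if $(y,y')=(-1,1)$, and $-u$ otherwise.

Consider a horizontal link with values $x$ on the left and $x'$ on the right. In the same way, it contributes $u$ times
\begin{eqnarray*}
\sum_{\theta=-T}^{T}\min(\theta-2x,\,2x'-\theta)&=&\sum_{\theta=-T}^{T}\big(x'-x-|\theta-x-x'|\big)\\
&=&(2T+1)(x'-x)-(x+x')^2-T(T+1),
\end{eqnarray*}
where we used that $x+x'$ is an integer of $[0,T]$. By Lemma~\ref{ring} and the choice of $W$, the two rings associated with this link contribute $u$ times
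$$\tfrac12\big(2x+T+\tfrac12\big)^2+\tfrac12\big(2x'-T-\tfrac12\big)^2=2x^2+2x'^2+(2T+1)(x-x')+\big(T+\tfrac12\big)^2.$$
The values of $y$ do not appear because $y^2=1$. The two expressions add up to $(x-x')^2+\frac14$.
\end{proof}

\begin{theorem}\label{thmW}
For every rational $\alpha>0$, $K$-$\alpha$-Med is W[1]-hard when parameterized by $L$. If it is solvable in $f(L)N^{o(L)}$ time for a computable $f$, then $k$-Clique in $n$-vertex graphs is solvable in $g(k)n^{o(k)}$ time for a computable $g$.
\end{theorem}
\begin{proof}
We show that the integer multiplying $u$ in Lemma~\ref{energy} can be zero if and only if $G$ has a $k$-clique.

Suppose that it is zero. Then $x$ has a constant value $v_r$ along each row $r$, and $y$ is non-increasing up each column. Let $r<r'$ and consider column $(r,r',v_r)$. In row $r$, the pair $(v_r,1)$ is omitted, so $y=-1$. Hence $y=-1$ in row $r'$, and $v_{r'}$ is a neighbor of $v_r$.

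Conversely, let $v_1,\dots,v_k$ be a clique. Choose $x=v_r$ throughout row $r$. Throughout column $(r,r',v)$, choose $y=-1$ if $v=v_r$, and $y=1$ otherwise. No omitted pair is used, and the integer is zero.

By Lemmas~\ref{regular} and~\ref{energy}, the optimum is thus at most $B+u/3$ if there is a $k$-clique, and at least $B+2u/3$ if there is none.

Separate the copies of each point horizontally. The resulting set has size $n^{O(1)}$ and lies on at most $(|A|+4)k$ horizontal lines. The similarity $(X,Y)\mapsto(X+Y,Y-X)$ multiplies all costs by $2^{\alpha/2}$, and maps these lines to lines of slope $-1$. Each of them carries a PF, so $L\leqslant(|A|+4)k$. Both statements follow, since $k$-Clique is W[1]-hard \cite{DF}.
\end{proof}

\section{Other forbidden patterns}

Let $E$ have pairwise distinct first coordinates and pairwise distinct second coordinates. It \emph{contains} a permutation $\pi$ if the second coordinates of some of its points, read from left to right, are in the same relative order as the entries of $\pi$. Otherwise it \emph{avoids} $\pi$. Such a set has at most $L$ fronts exactly when it avoids $12\cdots(L+1)$. This section determines what happens for all other patterns.

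\subsection{A formula drawn with two monotone sequences}

De Berg and Khosravi \cite{BK} proved that the following problem is NP-complete. The input is a CNF formula whose clauses have at most three literals, either all positive or all negative. It comes with a planar drawing in which the variables $1,\dots,n$ lie in this order on a line, the positive clauses and their edges lie above it, and the negative ones lie below it. The question is whether the formula is satisfiable.

After unit propagation and removal of duplicates, we may assume that the clauses are distinct and have two or three variables. Let $\sigma_C\in\{-1,1\}$ be the sign of a clause $C$. An assignment $\tau\in\{-1,1\}^n$ satisfies $C$ if $\tau_i=\sigma_C$ for some $i\in C$. The \emph{chords} of $C$ are the intervals $[i,j]$ with $i<j$ in $C$, and $I_C$ is the longest of them. By planarity, two chords of the same sign never \emph{cross}, meaning that they are never of the form $[i,j]$ and $[i',j']$ with $i<i'<j<j'$.

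We place the variables almost on a line, and the clauses far away on both sides. Circles centered at the clauses then behave like parabolas. That nearly collinear points can have rich Delaunay graphs is suggested by the study of polyhedra inscribed in a cylinder \cite{DMS}. The construction below is explicit and does not use that result.

\begin{lemma}\label{draw}
Let $\omega=(10n+2)\eps$. One can compute in polynomial time rational points $z_C$, rational numbers $\rho_C$, positive integers $\kappa_C=O^*(1)$, and affine maps
$$p_i(\theta)=\big(10i+\theta,\ \eps(10i+\theta)+\eps^2y_i(\theta)\big),\qquad\theta\in[-1,1],$$
where $y_i(\pm1)$ are integers of magnitude $O^*(1)$, with the following properties.
\begin{enumerate}
\item[(a)] The points $z_C$ form a PF. They have $z_C^1<0$ and $z_C^2>\omega$ if $\sigma_C=1$, and $z_C^1>10n+2$ and $z_C^2<0$ if $\sigma_C=-1$. Both $\|z_C\|^2$ and $\rho_C$ equal $(1+O^*(\eps))/(4\kappa_C^2\eps^4)$.
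\item[(b)] The points $p_i(\theta)$ with $\theta\in\{-1,0,1\}$ lie in $(0,10n+2)\times(0,\omega)$ and are totally ordered by $\ll$.
\item[(c)] For $\theta\in\{0,\pm\frac12,\pm1\}$, we have $D(z_C,p_i(\theta))=\rho_C+\delta/\kappa_C+O^*(\eps^2)$, where $\delta=0$ if $i\in C$ and $\theta=\sigma_C$, and $\delta\geqslant1$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a sign $\sigma$ and consider the distinct chords of that sign. List them by non-increasing length, and give the $r$-th chord $I$ the label $\kappa(I)=2r$. Since chords do not cross, those containing a given chord are nested. Let $\lambda_I$ be $\kappa(I)$ minus the label of the smallest chord strictly containing $I$, or $\kappa(I)$ if there is none. Then $\lambda_I\geqslant2$ and $\sum_{J\supseteq I}\lambda_J=\kappa(I)$.

For a clause $C$ of sign $\sigma$, let $\lambda_I^C=\lambda_I$ if $I\supseteq I_C$, and $\lambda_I^C=0$ otherwise, with one exception: if $|C|=2$, let $\lambda^C_{I_C}=\lambda_{I_C}-1$. Put $\kappa_C=\sum_I\lambda_I^C$. This is $\kappa(I_C)$ if $|C|=3$, and $\kappa(I_C)-1$ if $|C|=2$. Two distinct clauses of size three with the same longest chord would have crossing chords. So the integers $\kappa_C$ are distinct among the clauses of sign $\sigma$.

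For $I=[i,j]$, let $q_I(x)=(x-10i-\sigma)(10j+\sigma-x)$. Let $H=O^*(1)$ be a positive integer that bounds $\sum_I\lambda_I\max(q_I,0)$ on $\RR$ for both signs. Define
$$h_\sigma=8H-\sum_I\lambda_I\max(q_I,0),\qquad \varphi_C=8H-\sum_I\lambda_I^Cq_I .$$
Then $7H\leqslant h_\sigma\leqslant8H$, and $\varphi_C-h_\sigma$ is the sum of the non-negative terms $\lambda_I\max(q_I,0)-\lambda_I^Cq_I$. We evaluate these terms at $x=10i+\sigma$, where they are integers.

Suppose that $i\in C$. The term of a chord $I\supseteq I_C$ vanishes, since $q_I(x)\geqslant0$, with $q_I(x)=0$ in the exceptional case. Any other chord $I$ misses some variable $i'$ of $C$. It cannot have $i$ in its interior, as it would then cross the chord with ends $i$ and $i'$. So $q_I(x)\leqslant0$, and its term vanishes too.

Suppose that $i\notin C$. If $i\notin I_C$ or $|C|=2$, the term of $I_C$ is positive. Otherwise $i$ is interior to one of the two short chords of $C$, whose term is positive. Hence $(\varphi_C-h_\sigma)(10i+\sigma)$ is $0$ if $i\in C$, and at least $1$ if not.

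Now put
$$y_i(\theta)=\tfrac{1+\theta}2\,h_1(10i+1)-\tfrac{1-\theta}2\,h_{-1}(10i-1),\qquad \delta=\varphi_C(10i+\theta)-\sigma y_i(\theta).$$
For $\theta=\sigma$, the number $\delta$ is the one just evaluated. For the other four values of $\theta$, we have $\sigma y_i(\theta)\leqslant\frac34\cdot8H$, so $\delta\geqslant H\geqslant1$.

Finally, write $\varphi_C(x)=\kappa_Cx^2-\beta_Cx+\varphi_C(0)$, and put
$$z_C=\frac1{2\kappa_C}\Big(\beta_C-\frac{\sigma}{\eps},\ \frac{\sigma}{\eps^2}\Big),\qquad \rho_C=\|z_C\|^2-\frac{\varphi_C(0)}{\kappa_C}.$$
For $p=(x,\eps x+\eps^2y)$, expanding the square gives
$$D(z_C,p)=\rho_C+\frac{\varphi_C(x)-\sigma y}{\kappa_C}+(\eps x+\eps^2y)^2 .$$
This proves (c). The numbers $\sigma_C/\kappa_C$ differ from each other, and from $0$, by at least $1/\max_C\kappa_C^2$. For small $\eps$, they determine the signs and the order of the second coordinates of the $z_C$, and the opposite signs and order for the first coordinates. This gives (a). In (b), consecutive first coordinates differ by at least $1$, so the term $\eps(10i+\theta)$ determines the order of the second coordinates.
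\end{proof}

\subsection{The dichotomy}

\begin{theorem}\label{thmDicho}
Let $\alpha>0$ be rational and let $\pi$ be a permutation. For point sets avoiding $\pi$, $K$-$\alpha$-Med is solvable in polynomial time if $\pi$ is increasing or decreasing, and is NP-hard otherwise.
\end{theorem}
\begin{proof}
If $\pi$ is increasing, then $L<|\pi|$ and Theorem~\ref{thmDP} applies. The reflection $(X,Y)\mapsto(-X,Y)$ preserves costs and reverses patterns, which settles decreasing $\pi$. Any other permutation contains one of $132$, $213$, $231$, $312$. By reflection, it suffices to prove hardness for sets that avoid both $132$ and $213$.

Take one point at each $z_C$, take $W=\eps^{-\lceil2\alpha\rceil-1}$ points at each of $p_i(-1)$ and $p_i(1)$, and let $K=n$. The points $z_C$ cost $O^*(\eps^{-2\alpha})=O^*(\eps W)$ in any solution.

Consider the two locations of a variable $i$. If exactly one is a site, their points cost $Wd(p_i(-1),p_i(1))^\alpha=W(2^\alpha+O^*(\eps))$, whichever is chosen. If both are sites, the cost is $0$. If neither is, it is at least $2W8^\alpha$. There are at least as many variables with no site as with two. So a solution in which some variable has no site loses at least $2W(8^\alpha-2^\alpha)-O^*(\eps W)>0$. Every optimal set of sites is therefore of the form $\{p_i(\tau_i)\}_i$ for an assignment $\tau$.

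Let $B=W\sum_id(p_i(-1),p_i(1))^\alpha+\sum_C\rho_C^{\alpha/2}$. By (c), the squared distance from $z_C$ to the sites is $\rho_C+O^*(\eps^2)$ if $\tau$ satisfies $C$, and at least $\rho_C+1/(2\kappa_C)$ otherwise. By (a), the derivative of $r\mapsto r^{\alpha/2}$ on $[\rho_C-1,\rho_C+1]$ is within a factor $O^*(1)$ of $\eps^{4-2\alpha}$. So the optimum is at most $B+O^*(\eps^{6-2\alpha})$ if the formula is satisfiable. Otherwise it is at least $B+\eps^{4-2\alpha}/Q-O^*(\eps^{6-2\alpha})$, for some $Q=O^*(1)$. This is the required gap.

Separate the copies in the direction $(1,1)$. By (a) and (b), the copies form one increasing sequence, and no $z_C$ belongs to an increasing pair. In the patterns $132$ and $213$, every entry belongs to an increasing pair. An occurrence would thus lie inside the increasing sequence, which is impossible.
\end{proof}

\noindent\textbf{Remark}: These hard instances are the union of one decreasing and one increasing sequence. Theorem~\ref{thmDP} thus needs all its fronts to have the same orientation.

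\subsection{Continuous centers}

The means of points taken on two fronts can form a long increasing sequence. This is enough to embed the same construction.

\begin{theorem}\label{thmMeans}
The k-means problem is NP-hard for planar sets with two fronts. It is also NP-hard for sets avoiding any fixed permutation of length at least $3$.
\end{theorem}
\begin{proof}
Let $W=(10n+2)\eps^{-5}$ and $K=2n$. Take one point at each $z_C$. For each $i$ and each $\theta\in\{-1,0,1\}$, take a \emph{packet} of $W$ points in $\{10i+\theta\}\times[0,\omega]$ whose mean is $p_i(\theta)$. The packets are specified at the end.

Call a partition \emph{regular} if there is an assignment $\tau$ such that, once the $z_C$ are removed, each variable $i$ has two clusters: the packet $\theta=\tau_i$, and the union of its two other packets. The means of these clusters are $p_i(\tau_i)$ and $p_i(-\tau_i/2)$. Since $p_i$ is affine, their total cost over all variables is a number $B$ independent of $\tau$, and $B=nW/2+O^*(\eps W)$. The points $z_C$ add $O^*(\eps^{-4})=O^*(\eps W)$.

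We first show that an optimal partition is regular. Each of its elements belongs to a cluster with a nearest mean. Let $J_i$ be the sum of the squared distances from the three points $(10i+\theta,0)$ to their nearest means. Packets are within $\omega$ of these points, so Minkowski's inequality gives
$$\sum_iJ_i\leqslant n/2+O^*(\eps).$$
Let $k_i$ be the number of means in the open disk of radius $5$ around $(10i,0)$. Then $\sum_ik_i\leqslant2n$, and means outside this disk are at distance at least $4$ from the three points. So $J_i$ is at least $48$, $2$ or $\frac12$ when $k_i$ is $0$, $1$ or $2$. In all cases $J_i\geqslant\frac12+(2-k_i)$, with a slack of at least $\frac12$ if $k_i\neq2$.

Summing over $i$ shows that every $k_i$ is $2$, and then that every $J_i$ is at most $\frac12+O^*(\eps)$. So two adjacent points among the three share a mean, and the third uses the other one. These means are within $O^*(\sqrt\eps)$ of $(10i-\tau_i/2,0)$ and $(10i+\tau_i,0)$, for some sign $\tau_i$. This determines the nearest mean of every packet point, and the partition is regular.

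Adding a set $X$ of points $z_C$ to a cluster of size $W'\geqslant W$ and mean $m$ increases its cost by
$$\sum_{z\in X}D(z,m)-\frac{\|\sum_{z\in X}(z-m)\|^2}{W'+|X|}=\sum_{z\in X}D(z,m)+O^*(\eps).$$
By (c), the optimum is at most $B+\sum_C\rho_C+O^*(\eps)$ if the formula is satisfiable. Otherwise it is at least $B+\sum_C\rho_C+1/\max_C\kappa_C-O^*(\eps)$.

It remains to choose the packets. Placing each packet at $p_i(\theta)$ gives, as in Theorem~\ref{thmDicho}, a set avoiding $132$ and $213$.

Alternatively, place $\eps^{-5}(10i+\theta+\eps y_i(\theta))$ of its points at height $\omega$, and the others at height $0$. This number is an integer between $0$ and $W$, and the mean is $p_i(\theta)$. Spread the points slightly along these two lines so that all first coordinates are distinct, and give both lines a tiny negative slope. By (a), the upper line together with the $z_C$ is a PF. The lower line is a second PF. This set has at most two fronts, so it avoids $123$. Reflection gives the other three patterns of length $3$, and every longer permutation contains one of the six.
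\end{proof}

\section{Conclusion and perspectives}

The polynomial case found in \cite{DNT} is the first level of a hierarchy that covers all planar instances. With $L$ fronts, k-medoids and p-median clustering are solvable in $O(KL(1+N/L)^{2L})$ time, because the cells of a planar Voronoi diagram can be eliminated while only initial sites are in use. The linear exponent is necessary unless $k$-Clique has faster algorithms. Unless P${}={}$NP, no other forbidden pattern gives a polynomial case, and the result does not extend to k-means.

The algorithm is practical only for small $L$. It remains to find the best constant in the exponent, for which we have the upper bound $2$, and to see whether the served prefixes can be partly deduced from the current sites. Another question is to extend Theorem~\ref{thmDicho} to classes defined by several forbidden patterns. Finally, Proposition~\ref{elim} does not involve any objective function, so it may apply to other planar selection problems governed by nearest neighbors.

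\end{document}
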